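# Strong Convexity Implies Coverage: Dimension-Free Minimax Regret of Regularized Online RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regularized max-regret in online RLHF when the number of responses and the feature dimension may exceed the horizon $T$, and no exploration policy is supplied. KL regularization remains easy in this regime, because its reference policy covers every best response. We ask whether an arbitrary $\ell_1$-strongly convex regularizer also determines a reference policy. It does: a nonlinear analogue of the little Grothendieck inequality yields a policy that covers all best responses, apart from a tail whose mass decays logarithmically in the density ratio. With regularization coefficient $\eta^{-1}$ and convexity modulus $\beta^{-1}$, the minimax regret over all such regularizers and all preference classes of log-cardinality $h$ is
$$\Big(\frac14+o(1)\Big)\frac{\eta\beta\,T}{\log(T/h)},\qquad 2\log T\le h=o(T).$$
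For generalized bilinear preferences of unrestricted dimension it is $\Theta(\eta\beta T/\log T)$, already at rank two. If comparisons are collected in $k$ batches, the minimax dual gap is $\Theta((\log T)^{-(1-2^{-k})})$. Thus strong convexity alone guarantees dimension-free learnability, but it does not guarantee dimension-free fast rates.

## 1 Introduction

**Generic Regularizers in Nash Learning.** Nash learning treats alignment as a symmetric zero-sum game. The payoff is a preference probability, and each player pays a penalty $\eta^{-1}\psi$ (Munos et al., 2024; Ye et al., 2024). Lee et al. (2026) proved polylogarithmic max-regret for every $\psi$ that is strongly convex in $\ell_1$, under the Generalized Bilinear Preference Model (GBPM) with $d$-dimensional features. Their learner is given an exploration policy whose feature covariance has least eigenvalue $C_{\min}$. Since $C_{\min}^{-1}\ge d$, none of their bounds is sublinear once $d\ge T^{1/4}$ and $\eta$ is fixed.

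**The Second Role of KL.** Besides curvature, KL supplies a reference policy that covers every best response up to a factor $e^\eta$ (Wu et al., 2025). This removes the dimension altogether. For any finite preference class $\mathcal P$, Wang et al. (2026) obtain regret $O(\eta e^{3\eta}\log T\log(|\mathcal P|T))$.

A generic regularizer comes with no reference policy, and its minimizer may be a point mass. One might therefore expect it to behave like the unregularized problem, where one good response among $K\gg T$ forces linear regret. We ask:

> *Does strong convexity by itself tell the learner where to explore, and if so, at what rate can it learn?*

**Contributions.** We answer both parts, with matching upper and lower bounds.

- **Coverage from Curvature.** Every $\ell_1$-strongly convex regularizer induces exploration policies whose quality does not depend on the number of responses **(Section 3)**.
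- **Exact Minimax Regret.** Greedy sampling against these policies has regret $(\frac14+o(1))\eta\beta T/\log T$, with no assumption on coverage, dimension, rank or eluder dimension. Neither the rate nor the constant can be improved **(Section 4.2)**.
- **The Value of Each Batch.** One fixed exploration policy achieves dual gap $(\log T)^{-1/2}$. With $k$ batches, the optimal exponent is $1-2^{-k}$ **(Section 4.3)**.

## 2 Problem Setting

### 2.1 Preference Models

The context set $\mathcal X$ and the action set $\mathcal A$ are finite, and no upper bound depends on their sizes. A *preference model* is a $[0,1]$-valued function with $P(a\succ b\mid x)+P(b\succ a\mid x)=1$. We consider two assumptions on the true model $P^*$.

- **Finite class.** $P^*$ belongs to a known finite class $\mathcal P$.
- **GBPM.** $P^*(a\succ b\mid x)=\mu(\phi(x,a)^\top\Theta_\star\phi(x,b))$. The known features lie in the unit ball of $\mathbb R^d$, and $\Theta_\star$ is skew-symmetric with nuclear norm at most $S$. Its singular values come in pairs, so the argument of $\mu$ lies in $[-S/2,S/2]$. On this interval the known link is strictly increasing and $L_\mu$-Lipschitz, with $\mu(z)+\mu(-z)=1$.

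### 2.2 Regularized Game

A *regularizer* is a continuous $\psi:\Delta(\mathcal A)\to\mathbb R_{\ge0}$ that is $\beta^{-1}$-strongly convex with respect to $\|\cdot\|_1$. Throughout,
$$L:=\eta\beta .$$
Fix a context, put $W(a,b)=P^*(a\succ b)-\frac12$, and extend $W$ bilinearly. The dual gap of $\pi\in\Delta(\mathcal A)$ is
$$\operatorname{gap}(\pi)=\max_{\sigma\in\Delta(\mathcal A)}\big\{W(\sigma,\pi)-\eta^{-1}\psi(\sigma)+\eta^{-1}\psi(\pi)\big\}\ge0 .$$
By the minimax theorem and antisymmetry, some $\pi$ has gap zero. It is the *symmetric Nash equilibrium* (SNE). The same holds when both players are restricted to a compact convex subset of $\Delta(\mathcal A)$.

For a policy $\pi:\mathcal X\to\Delta(\mathcal A)$, let $\mathrm{DGap}_\eta(\pi)$ be the average of its gaps over the unknown context law $d_0$.

### 2.3 Protocol and Max-Regret

We use the protocol of Lee et al. (2026). In round $t$ the learner chooses policies $\hat\pi_t$ and $\rho_t$ from the history. A context $x_t\sim d_0$ arrives, actions $a_t\sim\hat\pi_t(\cdot\mid x_t)$ and $b_t\sim\rho_t(\cdot\mid x_t)$ are drawn, and $y_t\sim\mathrm{Ber}(P^*(a_t\succ b_t\mid x_t))$ is observed. We study
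$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\mathrm{DGap}_\eta(\hat\pi_t).$$
Asymptotic statements are as $T\to\infty$, with $\eta,\beta,S,\mu$ fixed.

## 3 A Coverage Inequality for Strongly Convex Regularizers

Call $F:\mathbb R^{\mathcal A}\to\mathbb R_{\ge0}$ an *$L$-potential* if it is convex and differentiable, $F(0)=0$, and
$$F(g+v)\le F(g)+\langle\nabla F(g),v\rangle+\tfrac L2\|v\|_\infty^2\quad\text{for all }g,v.\tag{1}$$

A closed convex function is $L^{-1}$-strongly convex in a norm if and only if its conjugate is $L$-smooth in the dual norm (Kakade et al., 2012). So let $H:\Delta(\mathcal A)\to[0,\infty]$ be closed and $L^{-1}$-strongly convex in $\ell_1$, with $H(\hat\pi)=0$. Then
$$F_H(g):=\max_\sigma\{\langle\sigma-\hat\pi,g\rangle-H(\sigma)\}$$
is an $L$-potential.

Dual gaps have this form. Let $\hat\pi$ be the SNE of an estimate $\widehat W$, and put
$$H(\sigma)=\eta^{-1}(\psi(\sigma)-\psi(\hat\pi))-\widehat W(\sigma,\hat\pi)\ge0 .\tag{2}$$
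The error vector $g(b)=(W-\widehat W)(b,\hat\pi)$ satisfies $\langle\hat\pi,g\rangle=0$ by skew-symmetry. Therefore
$$\operatorname{gap}(\hat\pi)=F_H(g).\tag{3}$$
This cancellation underlies the quadratic bound of Lee et al. (2026, Theorem 3.1). It controls the gap by the *largest* error over actions, whereas sampling controls only an *average* error. Our main technical result connects the two.

Let $\gamma_n$ be the expected maximum of $n$ independent standard Gaussians. Recall that $\gamma_n^2\le2\log n$ and $\gamma_n^2\sim2\log n$. Set
$$c_n:=\frac1{2\gamma_n^2}=\frac{1+o(1)}{4\log n}.$$

> **Theorem 3.1.** For every $L$-potential $F$ and every integer $n\ge2$, there is $\rho\in\Delta(\mathcal A)$ such that
> $$F(g)\le L\big(c_n+3n\,\mathbb E_{b\sim\rho}|g(b)|\big)\qquad\text{for all }g\in[-1,1]^{\mathcal A}.$$

In terms of policies, this is a coverage statement.

> **Corollary 3.2.** Let $H\ge0$ be closed and $L^{-1}$-strongly convex in $\ell_1$, with $H(\hat\pi)=0$. For every $R>0$ and $n\ge2$, there is $q\in\Delta(\mathcal A)$ such that, whenever $H(\pi)\le R$ and $f\in[0,1]^{\mathcal A}$,
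> $$\langle\pi,f\rangle\le\Lambda\langle q,f\rangle+2\sqrt{LRc_n},\qquad\Lambda:=2+6n\sqrt{LR/c_n}.$$

### 3.1 Proof of Theorem 3.1

**Consequences of Smoothness.** Minimizing the right side of (1) over $v$ and using $F\ge0$ gives $\|\nabla F(g)\|_1^2\le2LF(g)$. Hence $F(v)\le\frac L2\|v\|_\infty^2$, and for every $\alpha>0$,
$$F(g+v)\le(1+\alpha)F(g)+(1+\alpha^{-1})\tfrac L2\|v\|_\infty^2.\tag{4}$$

**Disjoint Errors.** A potential cannot be large on many disjointly supported vectors.

> **Lemma 3.3.** If $v_1,\dots,v_n$ have disjoint supports and $\|v_i\|_\infty\le B$, then $\frac1n\sum_iF(v_i)\le LB^2c_n$.

*Proof.* Put $\bar v=\frac1n\sum_iv_i$ and $s=(n-1)/(n\gamma_n)$. Start a random walk at $\bar v$ and take $N$ independent steps of the form $sN^{-1/2}\sum_i\epsilon_iv_i$, with independent uniform signs $\epsilon_i$.

Each step has mean zero and, by disjointness, sup norm at most $sBN^{-1/2}$. By (1), it increases $\mathbb EF$ by at most $Ls^2B^2/(2N)$. Let $N\to\infty$. Since $F$ is continuous and nonnegative, the central limit theorem and Fatou's lemma give
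$$\mathbb EF(Z)\le F(\bar v)+\frac{Ls^2B^2}2\le\frac{LB^2}2\Big(\frac1{n^2}+s^2\Big),\qquad Z:=\bar v+s\sum_iG_iv_i,$$
where the $G_i$ are independent standard Gaussians.

Let $I=\arg\max_iG_i$. By symmetry, $\mathbb E[G_i\mid I=i]=\gamma_n$ and $\mathbb E[\sum_jG_j\mid I=i]=0$. So $\mathbb E[G_j\mid I=i]=-\gamma_n/(n-1)$ for $j\ne i$, and
$$\mathbb E[Z\mid I=i]=\bar v+\frac{sn\gamma_n}{n-1}(v_i-\bar v)=v_i .$$
As $I$ is uniform, Jensen's inequality yields
$$\frac1n\sum_iF(v_i)\le\mathbb EF(Z)\le LB^2c_n\,\frac{\gamma_n^2+(n-1)^2}{n^2}\le LB^2c_n.\qquad\square$$

**From Rare Errors to Disjoint Errors.** A random vector may have a huge support even though each coordinate is rarely nonzero. Independent copies of it then overlap. We delete the overlaps in a way that preserves conditional means.

> **Lemma 3.4.** Let $\xi$ be a random element of $\{0,\pm1\}^{\mathcal A}$, and let $\tau=\max_a\mathbb E|\xi(a)|$. Then $\mathbb EF(\xi)\le L(c_n+3n\tau)$.

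*Proof.* Since $F(\xi)\le L/2$, we may assume $c_n\le\frac12$ and $n\tau\le\frac12$. Take independent copies $\xi_1,\dots,\xi_n$ and define
$$v_i(a)=\frac{\xi_i(a)\,\mathbf 1\{\xi_j(a)=0\text{ for all }j\ne i\}}{(1-\mathbb E|\xi(a)|)^{n-1}} .$$
The $v_i$ have disjoint supports and sup norm at most $(1-n\tau)^{-1}$. By independence, $\mathbb E[v_i\mid\xi_i]=\xi_i$. Jensen's inequality and Lemma 3.3 give
$$\mathbb EF(\xi)\le\mathbb E\,\frac1n\sum_iF(v_i)\le\frac{Lc_n}{(1-n\tau)^2}\le Lc_n(1+6n\tau)\le L(c_n+3n\tau).\qquad\square$$

**Choosing the Policy.** Consider the finite zero-sum game in which the maximizer picks $\xi\in\{0,\pm1\}^{\mathcal A}$, the minimizer picks $b\in\mathcal A$, and the payoff is $F(\xi)-3Ln|\xi(b)|$. Lemma 3.4 says that every mixed strategy of the maximizer has a reply with payoff at most $Lc_n$. By the minimax theorem, a single $\rho$ achieves this against every $\xi$.

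For $g\in[-1,1]^{\mathcal A}$, round $g$ to a random $\xi\in\{0,\pm1\}^{\mathcal A}$ with $\mathbb E\xi=g$ and $\mathbb E|\xi|=|g|$. Then $F(g)\le\mathbb EF(\xi)$, which proves the theorem. $\square$

*Proof of Corollary 3.2.* Put $s=\sqrt{R/(Lc_n)}$ and apply Theorem 3.1 to the $Ls^2$-potential $F_H(s\,\cdot)$. This gives
$$s\langle\pi-\hat\pi,f\rangle\le H(\pi)+F_H(sf)\le R+Ls^2(c_n+3n\langle\rho,f\rangle).$$
Divide by $s$ and take $q=(\hat\pi+\rho)/2$. $\square$

### 3.2 Discussions

Take $H=\eta^{-1}(\psi-\min\psi)$. Every regularized best response, under every preference model, satisfies $H\le1$. Corollary 3.2 therefore gives *one* policy $q$, determined by $\psi,\eta,n$, that covers them all with density ratio $\widetilde O(n)$, apart from mass $(1+o(1))\sqrt{L/\log n}$. This $q$ plays the role of the reference policy. For KL the uncovered mass vanishes at ratio $e^\eta$. In general it only decays logarithmically, and this accounts for the rates below.

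For quadratic $F$, the little Grothendieck inequality gives $F(g)\le\frac\pi4L\,\mathbb E_\rho g^2$ for some $\rho$ (see Pisier, 2012). The term $c_n$ is the price of nonlinearity, and Theorem 4.3 shows that it is asymptotically exact.

The proof draws on several older ideas. Qualitative relatives of Lemma 3.3 appear in the study of smooth functions on $c_0$ (Hájek, 1998). Testing smoothness along martingales goes back to Pisier (1975). The deletion step resembles random isolation (Valiant and Vazirani, 1986), and the minimax step is that of Pietsch domination.

## 4 From Induced Coverage to Minimax Rates

### 4.1 Estimation and Computation Oracles

We only need to control errors that exceed a tolerance $\varepsilon$. This keeps the estimation cost polylogarithmic for GBPM in every dimension. Write $z_t=(x_t,a_t,b_t)$.

> **Lemma 4.1.** Let $\varepsilon\ge0$, with $\varepsilon>0$ for GBPM. There is an online estimator that outputs a preference model $\widehat P_t$ before round $t$ and satisfies, for any adaptive sampling rule,
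> $$\mathbb E\sum_{t=1}^T\big(|\widehat P_t(z_t)-P^*(z_t)|-2\varepsilon\big)_+^2\le\mathrm{Est}_\varepsilon .$$
> Here $\mathrm{Est}_\varepsilon=4\log|\mathcal P|$ for a finite class, and $\mathrm{Est}_\varepsilon=4\lceil(L_\mu S/\varepsilon)^2\rceil(1+\log(2T+1))$ for GBPM.

The proof is in Appendix B. Our algorithms also compute an SNE and solve the finite game of Section 3.1. That game has exponential size, so our results concern statistical complexity only.

### 4.2 Minimax Regret via Greedy Sampling: $\eta\beta T/(4\log T)$

In Algorithm 1 (Appendix A), the max-player plays the SNE of $\widehat P_t$. The min-player plays the policy that Theorem 3.1 assigns to the potential in (3).

> **Theorem 4.2.** For every regularizer, every $n\ge2$ and every $\varepsilon\in(0,1]$, Algorithm 1 satisfies
> $$\mathrm{Reg}(T)\le L\Big[(1+\sqrt\varepsilon)\Big(c_nT+\frac{n\,\mathrm{Est}_\varepsilon}\varepsilon\Big)+9\varepsilon^{3/2}T\Big].$$
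> With suitable $n$ and $\varepsilon$, this gives:
>
> (a) $\mathrm{Reg}(T)\le(\frac14+o(1))\,LT/\log(T/h)$ whenever $\log|\mathcal P|\le h=o(T)$;
>
> (b) $\mathrm{Reg}(T)\le(\frac14+o(1))\,LT/\log T$ for GBPM.
>
> The $o(1)$ terms are uniform over regularizers, context laws, action sets, features, dimensions and ranks.

> **Theorem 4.3.**
>
> (a) If $2\log T\le h=o(T)$, there are a regularizer and a class with $\log|\mathcal P|\le h$ on which every learner has worst-case regret at least $(\frac14-o(1))\,LT/\log(T/h)$.
>
> (b) There are a regularizer and a rank-two GBPM family, with one context and $d=O(T\log T)$, on which every learner has worst-case regret at least
> $$\Big(\frac{(2\mu(S/6)-1)^2}4-o(1)\Big)\frac{LT}{\log T}.$$

*Proof Sketch.* The complete proofs are in Appendices C and D.

*1. Upper bound.* Theorem 3.1 charges $Lc_n$ per round, plus about $Ln$ times the sampled error. Lemma 4.1 bounds the total sampled error, so $n$ can be taken almost as large as $T/h$.

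*2. Lower bound.* The regularizer keeps mass $1-\delta$ on a default response and spreads mass $\delta$ over $K$ others. A KL penalty on this small part needs only the coefficient $\delta^2$ to be strongly convex. Moving that mass onto one hidden good response gains about $\delta$ and costs $\delta^2\log K/L$. The best $\delta$ leaves $L/(4\log K)$, which the learner forfeits until it finds that response.

**Discussions.** For finite classes the two theorems match, including the constant. For GBPM they match in order for every $S$. Under the logistic link, the lower constant also tends to $\frac14$ as $S$ grows.

In particular, no bound $C(\eta,\beta,S,\mu)\,T^{1-c}$ with $c>0$ holds for all strongly convex regularizers. The dimension-free KL guarantee therefore uses more than curvature. This is consistent with Lee et al. (2026), since the hard instances have $d>T$.

The slow rate also occurs for a standard regularizer. Appendix D.3 proves regret $\Omega(LT/\log T)$ for the squared $\ell_p$ distance to a default response, with the usual mirror-descent exponent $p\approx1+1/\log|\mathcal A|$.

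**Relations to Prior Works.** The dimension-free guarantees we know of use a reference policy built into the regularizer. Examples are Wang et al. (2026) for KL, and Zhao et al. (2025) for offline learning with strongly convex $f$-divergences. The regret bounds of Wu et al. (2026) for $f$-divergences and Nan et al. (2026) for KL games scale with an eluder-type coefficient. To our knowledge, Theorem 4.2 is the first sublinear bound for all strongly convex regularizers that needs no coverage or dimension parameter.

Choosing an exploration policy by a minimax trade-off against estimation error follows Foster et al. (2021). The new point is that curvature alone bounds the value of this trade-off.

### 4.3 Batched Exploration: $(\log T)^{-(1-2^{-k})}$

A *$k$-batch learner* collects $T$ comparisons in $k$ batches and then outputs a policy $\hat\pi$. The sampling rule within a batch may use feedback from earlier batches only, and exploration is not charged. The case $k=1$ is the exploration phase of Explore-Then-Commit, with the best possible exploration policy.

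> **Theorem 4.4.** Fix $k\ge1$. Over all regularizers and all classes with $\log|\mathcal P|\le\sqrt T$, the minimax value of $\mathbb E\,\mathrm{DGap}_\eta(\hat\pi)$ among $k$-batch learners is
> $$\Theta_{k,L}\big((\log T)^{-(1-2^{-k})}\big).$$
> The lower bound holds with one context and $|\mathcal P|=O_k(T^{k+1})$.

The proof is in Appendix E.

**Discussions.** Suppose the equilibrium is known to lie in $\{H\le R\}$. Corollary 3.2 covers this set up to mass about $\sqrt{R/\log T}$, so one more batch reduces $R$ to that value. The recursion starts at a constant and has fixed point $1/\log T$, the per-round rate of Theorem 4.2.

The lower bound shows that no batch can do better. Reaching gap $\epsilon$ takes $\exp(\Theta(\epsilon^{-2}))$ comparisons under a fixed exploration policy, and $\exp(\Theta(\epsilon^{-1}))$ under adaptive exploration.

## 5 Conclusion

An $\ell_1$-strongly convex regularizer determines its own exploration policies. They make regularized preference games learnable regardless of dimension, at the exact worst-case rate $\eta\beta T/(4\log T)$. Dimension-free fast rates require more than curvature. Appendix F lists what remains open.

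## Appendix A. Pseudocodes

All policies are computed separately for each context.

**Algorithm 1: Greedy Sampling with Induced Exploration.** The parameters are $n$ and $\varepsilon$. For $t=1,\dots,T$:

1. Obtain $\widehat P_t$ from Lemma 4.1, and let $\hat\pi_t$ be its SNE.
2. Form $H$ by (2), and let $\rho_t$ be given by Theorem 3.1 for $F_H$.
3. Compare $a_t\sim\hat\pi_t$ with $b_t\sim\rho_t$, and pass the outcome to the estimator.

**Algorithm 2: Batched Localization.** Set $n=\lceil T^{1/40}\rceil$, $B_{-1}=\Delta(\mathcal A)$, $\widehat W_0=0$, $R_0=\frac12$ and $R_{j+1}=5\sqrt{LR_jc_n}$. For $j=0,\dots,k$:

1. Let $\hat\pi_j$ be the SNE of $\widehat W_j$ with both players restricted to $B_{j-1}$. If $j=k$, output it and stop.
2. Define $H_j$ by (2) on $B_{j-1}$, and as $+\infty$ elsewhere. Put $B_j=\{H_j\le R_j\}$.
3. Let $q_j$ be given by Corollary 3.2 for $(H_j,R_j)$. Collect $\lfloor T/k\rfloor$ comparisons from $q_j\times q_j$.
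4. Run the estimator of Lemma 4.1 with $\varepsilon=0$ on this batch. Let $\widehat W_{j+1}+\frac12$ be the average of its predictions.

## Appendix B. Proof of Lemma 4.1

We combine a defensive-forecasting update (Vovk et al., 2005) with experts that simulate a mistake-bounded learner (Ben-David et al., 2009).

**Aggregation.** Suppose $N$ experts announce preference models $f_{i,t}$ before round $t$. Let $\operatorname{sh}(u)=\operatorname{sign}(u)(|u|-\varepsilon)_+$ and $w_{i,1}=1/N$. Define $\widehat P_t(z)$ as the midpoint of the zero set of
$$[0,1]\ni p\mapsto\sum_iw_{i,t}\operatorname{sh}(f_{i,t}(z)-p).$$
This function is continuous and nonincreasing, nonnegative at $0$ and nonpositive at $1$. Its zero set is therefore a nonempty interval. Swapping the two actions reflects the interval about $\frac12$, so $\widehat P_t$ is a preference model.

With $p_t=\widehat P_t(z_t)$, update
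$$w_{i,t+1}=w_{i,t}\big(1+\tfrac12\operatorname{sh}(f_{i,t}(z_t)-p_t)(y_t-p_t)\big).$$
The weights stay positive and sum to one.

Suppose a predictable sequence $f_t^\circ$ agrees, on each sample path, with one of the experts. Suppose also that $|f_t^\circ(z_t)-P^*(z_t)|\le\varepsilon$ on all but at most $M$ rounds, and call the rounds where this holds *regular*. Put $s_t=\operatorname{sh}(f_t^\circ(z_t)-p_t)$. Every final weight is at most one, so
$$\sum_t\log\big(1+\tfrac12s_t(y_t-p_t)\big)\le\log N .$$
On a regular round, $s_t(P^*(z_t)-p_t)\ge s_t^2$. Since $\log(1+u)\ge u-u^2$ for $u\ge-\frac12$, the summand has mean at least $s_t^2/4$ given the past and $z_t$. On the other rounds it is at least $-\log2$.

Finally, $(|p_t-P^*(z_t)|-2\varepsilon)_+$ is at most $|s_t|$ on regular rounds and at most $1$ on the others. The sum in the lemma thus has expectation at most
$$4\log N+(4\log2+1)M\le4(\log N+M).$$
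For a finite class, take $N=|\mathcal P|$ and $M=0$.

**Experts for GBPM.** For $z$ with features $\phi,\phi'$, let $X(z)=\frac12(\phi\phi'^\top-\phi'\phi^\top)$. Then $\|X(z)\|_F\le1$ and $P^*(z)=\mu(\langle\Theta_\star,X(z)\rangle)$. Put $\theta=\varepsilon/L_\mu$ and $M=\lceil S^2/\theta^2\rceil$.

Each $\zeta\in\{0,\pm1\}^T$ with at most $M$ nonzero entries defines an expert
$$f_{\zeta,t}(z)=\mu\big(\operatorname{clip}\langle V_t,X(z)\rangle\big),\qquad V_t=\theta\sum_{s<t}\zeta_sX(z_s),$$
where clipping is to $[-S/2,S/2]$. These are preference models, and there are at most $(2T+1)^M$ experts.

For $f^\circ$, choose $\zeta_t=\operatorname{sign}\langle\Theta_\star-V_t,X(z_t)\rangle$ when this inner product exceeds $\theta$ in absolute value, and $\zeta_t=0$ otherwise. Rounds with $\zeta_t=0$ are regular. Each other round decreases $\|\Theta_\star-V_t\|_F^2$ by at least $\theta^2$, from an initial value of at most $S^2$. There are therefore at most $M$ of them. $\square$

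## Appendix C. Proof of Theorem 4.2

Fix a round and a context. Write $W-\widehat W_t=E_1+E_2$, where $E_1$ is the entrywise soft-thresholding at level $3\varepsilon$, so that $|E_2|\le3\varepsilon$. Put $g_j(b)=E_j(b,\hat\pi_t)$. Then $\|g_1\|_\infty\le1$ and $\|g_2\|_\infty\le3\varepsilon$.

Apply (3), then (4) with $\alpha=\sqrt\varepsilon$, then Theorem 3.1:
$$\operatorname{gap}(\hat\pi_t)\le(1+\sqrt\varepsilon)L\big(c_n+3n\,\mathbb E_{a\sim\hat\pi_t,\,b\sim\rho_t}|E_1(a,b)|\big)+9L\varepsilon^{3/2}.$$
Since $(u-\varepsilon)_+\le u_+^2/(4\varepsilon)$, we have
$$|E_1|\le\frac{(|\widehat P_t-P^*|-2\varepsilon)_+^2}{4\varepsilon}.$$
After averaging over $x\sim d_0$, the triple $(x,a,b)$ has the conditional law of $z_t$. Summing over $t$ and applying Lemma 4.1 proves the first bound.

For (a), put $\ell=\log(T/h)$, $\varepsilon=1/\ell$ and $n=\lfloor T/(h\ell^3)\rfloor$. For (b), put $\ell=\log T$, $\varepsilon=1/\ell$ and $n=\lfloor T/\ell^6\rfloor$, and note that $\mathrm{Est}_\varepsilon=O(\ell^3)$. In both cases $\log n\sim\ell$ and $n\,\mathrm{Est}_\varepsilon/\varepsilon=O(T/\ell^2)$. The term $c_nT\sim T/(4\ell)$ therefore dominates. $\square$

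## Appendix D. Regret Lower Bounds

### D.1 Extending a Regularizer to the Simplex

> **Lemma D.1.** Let $\psi_0\ge0$ be continuous and $\beta_0^{-1}$-strongly convex in $\ell_1$ on a compact convex $C\subseteq\Delta(\mathcal A)$. Let $\operatorname{gap}_0$ be the gap for $\psi_0$ with both players restricted to $C$. For every $\tau>0$, there are a $(\beta_0+\tau)^{-1}$-strongly convex regularizer $\psi$ on $\Delta(\mathcal A)$ and a map $\pi\mapsto\pi'\in C$ such that, under every preference model,
> $$\operatorname{gap}(\pi)\ge\operatorname{gap}_0(\pi')-\eta\tau/8 .$$

*Proof.* Let
$$\psi(\pi)=\min_{\pi'\in C}\Big\{\psi_0(\pi')+\frac{|\mathcal A|}{2\tau}\|\pi-\pi'\|_2^2\Big\},$$
and let $\pi'$ be the minimizer. The quadratic term is $\tau^{-1}$-strongly convex in $\ell_1$. Conjugates add under infimal convolution, so $\psi^*$ is $(\beta_0+\tau)$-smooth in $\ell_\infty$. This gives the stated modulus.

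On $C$ we have $\psi\le\psi_0$. With $u=\|\pi-\pi'\|_1$, we also have $\psi(\pi)\ge\psi_0(\pi')+u^2/(2\tau)$ and $W(\sigma,\pi)\ge W(\sigma,\pi')-u/2$. Restricting the maximum to $\sigma\in C$ gives
$$\operatorname{gap}(\pi)\ge\operatorname{gap}_0(\pi')-\frac u2+\frac{u^2}{2\eta\tau}\ge\operatorname{gap}_0(\pi')-\frac{\eta\tau}8.\qquad\square$$

The lower bounds in D.2 and E.2 allow arbitrary queries and are continuous in $\beta$. The map $\pi\mapsto\pi'$ does not depend on the preference model. Taking $\beta_0=\beta-\tau$ with $\tau$ arbitrarily small, we may therefore define the regularizer on $C$ only and assume that the evaluated policies lie in $C$.

### D.2 Proof of Theorem 4.3

**The Instance.** Let $\mathcal A=\{0,\dots,K\}$, $D\in(0,1]$ and $\delta=LD/(2\log K)$. Let $C$ consist of the policies $\pi_q=(1-\delta)e_0+\delta q$ with $q\in\Delta([K])$, and put
$$\psi(\pi_q)=\beta^{-1}\delta^2\,\mathrm{KL}(q\,\|\,\mathrm{Unif}[K]).$$
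KL is $1$-strongly convex in $\ell_1$, so $\psi$ is $\beta^{-1}$-strongly convex.

In model $i\in[K]$, all pairs within $[K]$ are ties, and $W(j,0)=-D/2+D\,\mathbf 1\{j=i\}$ for $j\in[K]$. Testing against $\pi_{e_i}$ and using $\psi(\pi_q)\ge0$,
$$\operatorname{gap}(\pi_q)\ge\delta(1-\delta)D(1-q_i)-\frac{\delta^2\log K}L=\frac{LD^2}{4\log K}\big(2(1-\delta)(1-q_i)-1\big).\tag{5}$$

**The Good Response Stays Hidden.** Take $m$ equally likely contexts, with independent uniform indices $i(x)$. Fix $x$. Couple the true run with a run in which $W(j,0)=-D/2$ for *all* $j\in[K]$ at context $x$. The second run is independent of $i(x)$, and the two agree until $i(x)$ is queried at $x$.

In expectation, at most $2T/m$ actions are queried at $x$. Writing the round-$t$ policy as $\pi_{q_t}$, we obtain
$$\mathbb E\,q_t(i(x)\mid x)\le\frac{2T/m+1}K.\tag{6}$$
If $K\to\infty$ and the right side tends to zero, then (5) gives Bayes regret at least $(1-o(1))LD^2T/(4\log K)$.

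**Part (a).** Take $D=1$, $\ell=\log(T/h)$, $K=\lceil\ell^2T/h\rceil$ and $m=\lfloor h/\log K\rfloor$. For large $T$ we have $m\ge1$, and so $m\ge h/(2\log K)$. The class has $K^m\le e^h$ members, $\log K\sim\ell$, and (6) is $O(1/\ell)$.

**Part (b).** Take $m=1$ and $K=\lceil T\log T\rceil$. In $\mathbb R^{K+2}$, with orthonormal basis $e_*,e_0,\dots,e_K$, set $\phi(0)=e_0$ and
$$\phi(j)=\frac{e_*+\sqrt2e_j}{\sqrt3},\qquad u_i=\frac{-e_*+\sqrt2e_i}{\sqrt3},\qquad\Theta_i=\frac S2(u_ie_0^\top-e_0u_i^\top).$$
Then $\Theta_i$ has rank two and nuclear norm $S$, and pairs within $[K]$ are ties. The value $\phi(j)^\top\Theta_i\phi(0)$ is $S/6$ for $j=i$ and $-S/6$ otherwise. This is the instance above with $D=2\mu(S/6)-1$. $\square$

### D.3 The Squared $\ell_p$ Regularizer

Let $\mathcal A=\{0,\dots,K\}$ with $K=T^2$. Put $p'=\log(K+1)$, $p=p'/(p'-1)$ and
$$\psi(\pi)=\frac{e^2}{2\beta(p-1)}\|\pi-e_0\|_p^2 .$$
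For $p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in $\ell_p$. Since $\|\cdot\|_1\le e\|\cdot\|_p$, the regularizer $\psi$ is $\beta^{-1}$-strongly convex in $\ell_1$.

Take $\phi(a)=e_a$, $\Theta_i=\frac S2(e_ie_0^\top-e_0e_i^\top)$ and $D=\mu(S/2)-\frac12$. Test against $(1-\delta)e_0+\delta e_i$ with $\delta=LD/(30p')$. Writing $u=1-\pi(0)$,
$$\operatorname{gap}(\pi)\ge D\delta(1-u)-D\pi(i)-\frac{15p'\delta^2}L+\frac{2u^2}L\ge\frac{LD^2}{60p'}-\frac{LD^2\delta^2}8-D\pi(i).$$
Coupling with the all-ties model, as in (6), gives $\mathbb E\hat\pi_t(i)\le3/T$ for uniform $i$. The regret is therefore $\Omega(LD^2T/\log T)$.

## Appendix E. Proof of Theorem 4.4

### E.1 Upper Bound

**Good Contexts.** Call $x$ *good* if $\mathbb E_{q_{j-1}\times q_{j-1}}|\widehat W_j-W|\le n^{-5}$ at $x$ for all $j\in[k]$. By Lemma 4.1 and Jensen's inequality, each batch estimate has expected mean squared error at most $4\sqrt T/\lfloor T/k\rfloor$. By Markov's inequality, a fresh context is bad with probability $O_k(n^5T^{-1/4})=O_k(T^{-1/8})$.

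At every context $\hat\pi_k\in B_0$, which implies $\operatorname{gap}(\hat\pi_k)\le1$. Bad contexts are therefore negligible, and we fix a good one.

**Uniform Accuracy on $B_{j-1}$.** Let $\sigma,\pi\in B_{j-1}$. Write $E=|W-\widehat W_j|$, $q=q_{j-1}$ and $\delta=2\sqrt{LR_{j-1}c_n}$. Corollary 3.2, applied in the first argument, gives
$$E(\sigma,b)\le\delta+f(b),\qquad f(b):=\min\{1,\Lambda E(q,b)\}.$$
Applying it again to $f$ gives $E(\sigma,\pi)\le2\delta+\Lambda^2E(q,q)$. For large $T$ we have $\Lambda\le n^2$ and $1/n\le\delta/2$. Hence
$$|(W-\widehat W_j)(\sigma,\pi)|\le R_j\qquad\text{for all }\sigma,\pi\in B_{j-1}.\tag{7}$$
This also holds for $j=0$, since $|W|\le\frac12$.

**Localization.** Let $\pi^*$ be the true SNE, and let $H^*$ be the function (2) for $(W,\pi^*)$. If $\pi^*\in B_{j-1}$, then skew-symmetry and (7) give
$$H^*(\hat\pi_j)+H_j(\pi^*)=(W-\widehat W_j)(\pi^*,\hat\pi_j)\le R_j .$$
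Both terms on the left are nonnegative, so $\pi^*\in B_j$. By induction,
$$H^*(\hat\pi_k)\le R_k\le(25Lc_n)^{1-2^{-k}}.$$

**Back to the Dual Gap.** By bilinearity,
$$\operatorname{gap}(\pi)=H^*(\pi)+\max_\sigma\{W(\sigma-\pi^*,\pi-\pi^*)-H^*(\sigma)\}.$$
We have $|W(u,v)|\le\frac12\|u\|_1\|v\|_1$ and $H^*(\cdot)\ge\|\cdot-\pi^*\|_1^2/(2L)$. The maximum is therefore at most $L\|\pi-\pi^*\|_1^2/8\le L^2H^*(\pi)/4$. Thus $\operatorname{gap}(\hat\pi_k)\le(1+L^2/4)R_k$, and $c_n=O(1/\log T)$ finishes the proof. $\square$

### E.2 Lower Bound

We build $k+1$ levels of responses. Each level reveals where to look in the next, and each batch uncovers only one level.

**The Instance.** Put $m=k+1$ and $N=4(2T+1)$. The actions are a default action $0$ and the triples $(j,u,z)$ with level $j\in\{0,\dots,k\}$, $u\in[N]^j$ and $z\in\{\pm1\}^N$.

For $s=(s_0,\dots,s_k)\in[N]^m$, define $r_s(0)=0$ and
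$$r_s(j,u,z)=\mathbf 1\{u=s_{<j}\}\,z_{s_j},\qquad W_s(a,b)=\tfrac14(r_s(a)-r_s(b)).$$
The gap of $\pi$ is then its suboptimality for the objective $\frac14\langle\pi,r_s\rangle-\eta^{-1}\psi(\pi)$.

**The Regularizer.** Let $p_s^j$ be uniform on $\{(j,s_{<j},z):z_{s_j}=1\}$. For $q\in\Delta([N]^m)$, let $p_q^j=\sum_{s'}q(s')p_{s'}^j$. Define the masses
$$\delta_0=\min\Big\{\frac1m,\frac L{32m^2}\Big\},\qquad\delta_{j+1}^2=\frac{L\delta_j}{32m^4\log N}.$$
For large $T$ they are decreasing, and $\delta_k=\Theta_{k,L}((\log T)^{-(1-2^{-k})})$.

Let $C$ consist of the policies $\pi_q=(1-\sum_j\delta_j)e_0+\sum_j\delta_jp_q^j$, and put
$$\psi(\pi_q)=\frac m\beta\sum_j\delta_j^2\,\mathrm{KL}(p_q^j\,\|\,\mathrm{Unif}(\text{level }j)).$$
By Cauchy–Schwarz across levels, $\psi$ is $\beta^{-1}$-strongly convex in $\ell_1$.

Under $p_q^j$, the conditional density of $z$ given $u$ is at most $2$ relative to the uniform law. By the chain rule, the level-$j$ divergence equals that of its $u$-marginal plus a term in $[0,\log2]$. In particular, it is at most $m\log N$.

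**Missing the Last Symbol Is Costly.** Fix the true $s$. Put $w_j=q\{s':s'_{\le j}=s_{\le j}\}$ and $w_{-1}=1$, so that $\langle p_q^j,r_s\rangle=w_j$. If $w_k\le\frac12$, then $w_{j-1}-w_j\ge1/(2m)$ for some $j$.

Replace $q$ by its image under $s'\mapsto(s'_{<j},s_{\ge j})$. This has four effects:

- Levels below $j$ do not change.
- Every $w_i$ with $i\ge j$ rises to $w_{j-1}$, so the reward term gains at least $\delta_j/(8m)$.
- At level $j$ the $u$-marginal does not change, so the penalty rises by at most $m\delta_j^2/L\le\delta_j/(32m)$.
- If $j<k$, the penalty at higher levels rises by at most $m^3\delta_{j+1}^2\log N/L=\delta_j/(32m)$.

Hence $w_k\le\frac12$ implies $\operatorname{gap}(\pi_q)\ge\delta_k/(16m)$.

**Each Batch Reveals One Symbol.** Draw $s$ uniformly. In a *truncated run*, batch $\ell\in[k]$ is answered with the rewards on levels $\ge\ell$ replaced by zero. Those answers involve $s$ only through $s_0,\dots,s_{\ell-1}$. In this run, the queries of batch $\ell$ are therefore independent of $s_{\ell-1}$, and the output is independent of $s_k$.

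Couple the true and truncated runs. They can differ only if, in some batch $\ell$, the truncated run queries an action $(j,u,z)$ with $j\ge\ell$ and $u_{\ell-1}=s_{\ell-1}$. A union bound over the $2T$ queried actions shows that this has probability at most $2T/N$.

For the true output, it follows that $\mathbb Ew_k\le(2T+1)/N=\frac14$. So $w_k\le\frac12$ with probability at least $\frac12$, and the expected gap is at least $\delta_k/(32m)$. The class has at most $N^{k+1}$ members, and Lemma D.1 completes the proof. $\square$

## Appendix F. Future Directions

**Computation.** We do not know whether the policy in Theorem 3.1 can be sampled with few calls to a regularized best-response oracle.

**Finer Results for GBPM.** For fixed $S$, the leading constant lies between $(2\mu(S/6)-1)^2/4$ and $1/4$, and its exact value is open. The instance in Appendix E.2 is not constructed as a GBPM of bounded norm, so batches may be worth less within that model.
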